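\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\coh}{\mathcal{C}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Optimal Rank of a Donsker--Varadhan Representation\\ for Quantum Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shin, Lee and Jeong showed that the von Neumann entropy of a rank-$r$ state has a Donsker--Varadhan representation by observables of rank $r$. We determine how far this rank reduction extends to the mutual information. We consider pairs of observables $(T,G)$ that satisfy $\Tr\rho T-\log\Tr\sigma G\le D(\rho\|\sigma)$ for all states, and evaluate them at $\rho_{AB}$ and $\rho_A\otimes\rho_B$. For states of rank $r$ and total dimension $d$, the least rank that guarantees accuracy $\eps$ is $(1+o(1))\,r\log(d/r)\log(1/\eps)/(2\pi^2)$, provided that $\eps\to0$ and $\log(1/\eps)=o(\log(d/r))$. The lower bound applies to the quantum output dimension of any single-copy channel that preserves this relative entropy to within $\eps$, even if its classical output is unlimited. We also find the worst-case loss for smaller outputs, up to a triple-logarithmic term, over states with mutual information at most $L$ and rank at most $r$, where $r\ge L$. The results concern approximation error rather than copy complexity.
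\end{abstract}

\maketitle

\section{Introduction}

The quantum mutual information $I(A:B)$ measures the total correlation in a bipartite state $\rho_{AB}$. It is the relative entropy between that state and the product of its marginals. The classical mutual information neural estimator (MINE)~\cite{MINE} uses this form directly. It trains a function, called the critic, to maximize the Donsker--Varadhan lower bound on relative entropy.

Shin, Lee and Jeong~\cite{SLJ} proposed a quantum counterpart, QMINE. It rests on their quantum Donsker--Varadhan representation (QDVR), according to which the entropy of a rank-$r$ state can be approximated using an observable of rank $r$ and limited trace. They regard these restrictions as the essential feature of their approach. However, QDVR represents an entropy, so QMINE obtains $I(A:B)$ by subtraction. The resulting estimate is not a one-sided bound. It also requires observables whose ranks match those of the marginals, and these can be exponential in the number of qubits even when $\rho_{AB}$ is pure.

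We ask whether the mutual information itself has a low-rank Donsker--Varadhan representation, and how low the rank can be. Let $r$ be the rank of $\rho_{AB}$, $d$ its dimension and $\eps$ the accuracy. When $\eps\to0$ and $\log(1/\eps)=o(\log(d/r))$, we show that the optimal worst-case rank is
\begin{equation}\label{eq:main}
(1+o(1))\,\frac{r}{2\pi^2}\,\log\frac dr\,\log\frac1\eps .
\end{equation}
Thus the ranks of the marginals can be eliminated, but rank $O(r)$ is impossible.

One might try to do better by measuring most of the qubits and passing the outcomes to a classical network. We prove that this does not improve even the constant in Eq.~\eqref{eq:main}. We then determine what is lost with a smaller quantum output, of dimension $k$. For states with $I(A:B)\le L$ and rank at most $r$, where $r\ge L$, the worst-case loss is, up to a triple logarithm,
\[
\log(1+w)-\log\log(100+\min\{k,w\}),\qquad w=L\min\{1,r/k\}.
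\]

Section~\ref{sec:pre} defines the model. Section~\ref{sec:up} constructs the representation, and Sec.~\ref{sec:low} proves that it is optimal. Section~\ref{sec:bias} treats smaller outputs, with proofs in the Appendix. Section~\ref{sec:con} discusses the scope of the results.

\textbf{Note on related work.} The estimators of Refs.~\cite{GPSW,SGW} measure both states in one basis, and so target the measured relative entropy~\cite{BFT}. Lu and Fang~\cite{LF} reach the full relative entropy by applying quadrature to a formula of Kosaki type~\cite{Kos,BFF}. They note a rank reduction when both states have low rank, which need not hold for $\rho_A\otimes\rho_B$. Our upper bound is in the same spirit and combines standard tools, namely the trapezoidal rule~\cite{TW} and rational Krylov spaces~\cite{Gut}.

The closest lower bounds are due to Wolff \emph{et al.}~\cite{WCDHW} and to Song and Zong~\cite{SZ}. In contrast with the classical case~\cite{HW}, they show that a quantum subsystem cannot in general be compressed while its correlations are kept to a small fixed tolerance. Reference~\cite{SZ} does this with a binary classical reference. The use of quantum expanders to obstruct compression comes from that line of work. Our channels act jointly on $AB$, and our bounds are in terms of rank. To our knowledge, the sharp dependence on rank and accuracy, and the dependence of the loss on $k$ and $r$, are new.

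\section{Preliminaries}\label{sec:pre}

\subsection{Quantum Mutual Information and Relative Entropy}

All spaces are finite-dimensional and logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $\|X\|$, $\|X\|_1$ and $\|X\|_\infty$ for the Hilbert--Schmidt, trace and operator norms, and $\{X>s\}$ for a spectral projector.

For positive operators with $\supp\alpha\subseteq\supp\beta$, not necessarily normalized, let $S(\alpha)=-\Tr\alpha\log\alpha$ and $D(\alpha\|\beta)=\Tr\alpha(\log\alpha-\log\beta)$. Then
\[
I(A:B)=D(\rho_{AB}\|\rho_A\otimes\rho_B).
\]
We use the following standard facts~\cite{Tom}. The function $D$ is jointly convex, homogeneous, nonincreasing in $\beta$ and nonincreasing under channels. If $\Tr\alpha=1$, then
\begin{equation}\label{eq:renyi}
-2\log\Tr\alpha^{1/2}\beta^{1/2}\le D(\alpha\|\beta)\le\log\Tr(\beta^{-1/4}\alpha\beta^{-1/4})^2 .
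\end{equation}
If a test accepts the states $\alpha$ and $\beta$ with probabilities $p$ and $p'$, then
\begin{equation}\label{eq:test}
D(\alpha\|\beta)\ge p\log(1/p')-\log2 .
\end{equation}
Finally, pinching by a projective measurement raises the entropy by an amount between zero and the Shannon entropy of the outcome.

\subsection{Donsker--Varadhan Critics}

\begin{definition}
A \emph{critic} is a pair $(T,G)$ of Hermitian operators with $G>0$ whose \emph{value} $\Tr\rho T-\log\Tr\sigma G$ is at most $D(\rho\|\sigma)$ for all states $\rho,\sigma$. It has \emph{rank at most $k$} if there is a subspace of dimension at most $k$ on whose orthogonal complement both $T$ and $G$ act as scalars.
\end{definition}

The pairs $(T,e^T)$ are critics~\cite{BFT}. At $\sigma=\id/d$, with $T$ of rank $r$, their value is $\log d$ minus the QDVR loss of Ref.~\cite{SLJ}. For other $\sigma$ we need pairs that do not commute, and convexity supplies them.

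\begin{lemma}\label{lem:tangent}
For $\alpha,\beta>0$, the operators $T=\log\alpha-\log\beta$ and $G=\int_0^\infty(\beta+s)^{-1}\alpha(\beta+s)^{-1}ds$ form a critic, and $\Tr\beta G=\Tr\alpha$.
\end{lemma}

\begin{proof}
The gradient of $D$ at $(\alpha,\beta)$ is $(T+\id,-G)$. Convexity and homogeneity give $D(\rho\|\sigma')\ge\Tr\rho(T+\id)-\Tr\sigma'G$. Take $\sigma'=\sigma/\Tr\sigma G$. The trace identity follows from $\int_0^\infty\beta(\beta+s)^{-2}ds=\id$.
\end{proof}

\subsection{Networks with a Small Quantum Output}

\begin{definition}
A \emph{$k$-instrument} is a finite family of linear maps $K_x$ into $\CC^k$ with $\sum_xK_x^\dagger K_x=\id$. Its \emph{loss} on $(\rho,\sigma)$ is
\[
\delta=D(\rho\|\sigma)-\sum_xD(\rho_x\|\sigma_x),\qquad \rho_x=K_x\rho K_x^\dagger,\quad\sigma_x=K_x\sigma K_x^\dagger .
\]
We write $\delta_k(\rho\|\sigma)$ for the infimum of the loss, and $\delta_k(\rho_{AB})=\delta_k(\rho_{AB}\|\rho_A\otimes\rho_B)$.
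\end{definition}

Any channel whose output consists of a classical register and a $k$-dimensional quantum register loses at least $\delta_k$, since recording the Kraus index can only help. This covers quantum neural networks of any depth, with ancillas and intermediate measurements.

The value of a critic of rank at most $k$ is at most $D-\delta_k$. Indeed, $T$ and $G$ have a common block-diagonal form with blocks of size at most $k$. Pinching both states to these blocks leaves the value unchanged and is implemented by a $k$-instrument.

The loss is unchanged when $\sigma$ is rescaled. The next lemma converts hard pairs into hard bipartite states.

\begin{lemma}[Embedding]\label{lem:embed}
Let $\rho$ be a state on $\mathcal H=\bigoplus_j\mathcal H_j$, with block projectors $\Pi_j$ and weights $p_j=\Tr\Pi_j\rho>0$. Choose positive integers $d_j$ with $d_j^2\ge\dim\mathcal H_j$, and put $\sigma=\sum_j(p_j/d_j)^2\Pi_j$. Then $\rho$ has an isometric image $\rho_{AB}$, with local dimensions $\sum_jd_j$, such that
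\[
\rho_A=\rho_B=\bigoplus_j\frac{p_j}{d_j}\id_{d_j},\qquad \delta_k(\rho_{AB})\ge\delta_k(\rho\|\sigma)\quad\text{for all }k.
\]
\end{lemma}

\begin{proof}
Take $A=B=\bigoplus_j\CC^{d_j}$. Map an eigenbasis of $\Pi_j\rho\Pi_j$ to orthonormal maximally entangled vectors in $\CC^{d_j}\otimes\CC^{d_j}$. Terms between different blocks vanish under either partial trace, which gives the marginals. Hence $\rho_A\otimes\rho_B=\sigma\oplus\sigma^\perp$ relative to the image of $\mathcal H$, and $I(A:B)=D(\rho\|\sigma)$. A $k$-instrument on $AB$ restricts to one on $\mathcal H$, and deleting $\sigma^\perp$ can only increase the output relative entropy.
\end{proof}

\section{Low-Rank Representation of Quantum Mutual Information}\label{sec:up}

In this section and the next, $1\le r\le d/3$ and $0<\eps\le\eps_0$ for a small absolute constant $\eps_0$. We write
\[
\Lambda=\log(d/r),\qquad\ell=\log(1/\eps).
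\]
We will compress $\rho_A\otimes\rho_B$ to a subspace that preserves the action of a few of its resolvents on $\supp\rho_{AB}$. The following estimate counts the resolvents that are needed.

\begin{lemma}\label{lem:rat}
For $0<a<b$ there is a function $R(v)=c_0+\sum_{i=1}^nc_i/(v+t_i)$, with $t_i>0$, such that $|R(v)-\log v|\le\eps/8$ on $[a,b]$ and
\[
n\le(\ell+C)(\log(b/a)+2\ell+C)/(2\pi^2).
\]
\end{lemma}

\begin{proof}
We have $\log(v/a)=\int_{\mathbb R}f(u)\,du$, where $f(u)=\frac{e^u}{e^u+a}-\frac{e^u}{e^u+v}$. The logistic density has Fourier transform $\pi\omega/\sinh\pi\omega$, so $|\hat f(\omega)|\le2\pi/\sinh\pi|\omega|$. By Poisson summation, $h\sum_{i\in\mathbb Z}f(ih)$ is within $Ce^{-2\pi^2/h}$ of the integral when $h\le1$. The terms with $e^{ih}\notin[\theta a,b/\theta]$ contribute at most $C\theta$, because $|f(u)|\le\min\{e^u/a,\,be^{-u}\}$. Take $\theta=c\eps$ and $h=2\pi^2/\log(1/\theta)$, and keep the remaining terms.
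\end{proof}

\begin{proposition}[Low-Rank Representation]\label{prop:up}
Let $\rho_{AB}$ have rank at most $r$, with $d_Ad_B\le d$. Some critic of rank at most
\[
\frac r{2\pi^2}(\ell+C)(\Lambda+4\ell+C)
\]
has value at least $I(A:B)-\eps$ at $(\rho_{AB},\rho_A\otimes\rho_B)$.
\end{proposition}

\begin{proof}
Write $\rho=\rho_{AB}$, $\sigma=\rho_A\otimes\rho_B$ and $\eta=\eps^2/(4d)$. Take inverses on supports. From $\log(1+u)\le\sqrt u$ and Cauchy--Schwarz,
\begin{equation}\label{eq:reg}
\Tr\rho[\log(\sigma+\eta)-\log\sigma]\le\sqrt\eta\,\Tr\rho(\rho_A^{-1/2}\otimes\rho_B^{-1/2})\le\sqrt{\eta d_Ad_B}\le\eps/2 .
\end{equation}
Apply Lemma~\ref{lem:rat} on $[\eta,2/r]$. Let $Q$ project onto the sum of $\supp\rho$, the range of $\{\sigma>1/r\}$, and the spaces $(\sigma+\eta+t_i)^{-1}\supp\rho$. Its rank is at most $r(n+2)$, which obeys the stated bound. Put $\beta=Q\sigma Q+\eta\id$.

For $\psi\in\supp\rho$, the vector $\phi=(\sigma+\eta+t_i)^{-1}\psi$ satisfies $(\beta+t_i)\phi=Q(\sigma+\eta+t_i)\phi=\psi$. Therefore $\Tr\rho R(\beta)=\Tr\rho R(\sigma+\eta)$. The operators $\beta$ and $\sigma+\eta$ agree on their common invariant subspace $\{\sigma>1/r\}$. On its complement, both have spectrum in $[\eta,2/r]$. Hence
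\begin{equation}\label{eq:kry}
|\Tr\rho\log\beta-\Tr\rho\log(\sigma+\eta)|\le\eps/4 .
\end{equation}

Now use Lemma~\ref{lem:tangent} with this $\beta$ and $\alpha=\rho+\zeta\id$. The critic is scalar outside the range of $Q$, where $G=\zeta/\eta$. Equations~\eqref{eq:reg} and~\eqref{eq:kry} give $\Tr\rho T\ge I(A:B)-3\eps/4$. Moreover, $\Tr\sigma G\le\Tr\beta G+\zeta/\eta\le1+\zeta d+\zeta/\eta$. A sufficiently small $\zeta>0$ gives the claim.
\end{proof}

\section{Optimality of the Rank}\label{sec:low}

We now prove a matching bound for all $k$-instruments. The hard state has two parts. The first is a long chain of closely spaced eigenvalues of $\sigma$, which forces each vector of $\supp\rho$ to occupy many output dimensions. The second prevents the classical outcome from dividing $\supp\rho$ into smaller pieces.

\subsection{An Identity for the Loss}

The following identity comes from keeping the remainder in the variational proof of data processing~\cite{Kos,Petz}. Other exact remainder formulas appear in Ref.~\cite{Yang}.

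\begin{lemma}\label{lem:id}
Let $V:\CC^r\to\mathcal H$ be an isometry, $\rho=VV^\dagger/r$, $\sigma>0$ and $Y_s=s(\sigma+s)^{-1}VV^\dagger$. For every $k$-instrument there are $k\times k$ matrices $y_{x,s}$ such that
\[
\delta=\int_0^\infty e(s)\frac{ds}s,\qquad e(s)=\frac1r\sum_x\Big(\frac1s\|\sigma^{1/2}E_{x,s}\|^2+\|F_{x,s}\|^2\Big),
\]
where $E_{x,s}=K_x^\dagger y_{x,s}-Y_sK_x^\dagger$ and $F_{x,s}=(y_{x,s}K_x-K_xY_s)V$.
\end{lemma}

\begin{proof}
For $t>0$ define
\[
\varphi_t(\alpha,\beta)=\max_Z\big[2\operatorname{Re}\Tr\alpha Z-\Tr\beta ZZ^\dagger-t\Tr\alpha Z^\dagger Z\big].
\]
In eigenbases of $\alpha$ and $\beta$ this equals $\sum_{i,j}|\langle a_i|b_j\rangle|^2a_i^2/(b_j+ta_i)$, summed over $a_i>0$. Hence $D(\alpha\|\beta)=\int_0^\infty[\varphi_t(\alpha,\beta)-\Tr\alpha/(1+t)]\,dt$.

For $(\rho,\sigma)$ and $t=rs$, the matrix $Z=Y_s/t$ solves the stationarity equation $\sigma Z+tZ\rho=\rho$. Thus $\varphi_t(\rho,\sigma)=\Tr\sigma ZZ^\dagger+t\Tr\rho Z^\dagger Z$. Let $z_x$ be a maximizer for $(\rho_x,\sigma_x)$, and expand
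\[
\sum_x\Big(\|\sigma^{1/2}(K_x^\dagger z_x-ZK_x^\dagger)\|^2+t\|(z_xK_x-K_xZ)\rho^{1/2}\|^2\Big).
\]
The terms without $z_x$ sum to $\varphi_t(\rho,\sigma)$. By stationarity, the cross terms for outcome $x$ equal $-2\operatorname{Re}\Tr\rho_xz_x$. The whole expression is therefore $\varphi_t(\rho,\sigma)-\sum_x\varphi_t(\rho_x,\sigma_x)$. Set $y_{x,s}=tz_x$ and integrate.
\end{proof}

\subsection{The Hard State}

We use quantum expanders in the following form. There is an absolute $c>0$ such that, for every $r$, some unitaries $U_1,U_2$ on $\CC^r$ satisfy
\begin{equation}\label{eq:exp}
\|[X,U_1]\|^2+\|[X,U_2]\|^2\ge c\,\big\|X-\tfrac{\Tr X}r\id\big\|^2\qquad\text{for all }X.
\end{equation}
For large $r$, this is Hastings' theorem~\cite{Has} for two Haar unitaries and their inverses. For the finitely many remaining $r$, any pair with trivial commutant works.

Let $H_1,\dots,H_4$ be the Hermitian real and imaginary parts of $U_1$ and $U_2$, and let $H_5=-(H_1+\dots+H_4)$. The operators $N_a=(\id+H_a/8)/10$ lie between $\id/20$ and $3\cdot\id/20$, and they sum to $\id/2$.

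Fix $h\in(0,1]$ and an integer $m\ge1$. Let $\mathcal H$ consist of $m+5$ copies of $\CC^r$, and define an isometry $V:\CC^r\to\mathcal H$ block by block.
\begin{itemize}
\item The \emph{chain blocks} $j=1,\dots,m$ are $\sqrt{p_j}\,\id$. We take $d_j=\lceil\sqrt r\,e^{jh/2}\rceil$ and $p_j\propto d_je^{-jh/2}$, with $\sum_jp_j=1/2$. Then $p_j\ge1/(4m)$.
\item The \emph{expander blocks} $a=1,\dots,5$ are $N_a^{1/2}$. Their local dimensions in Lemma~\ref{lem:embed} are $4^a\nu$, where $\nu=md_m$.
\end{itemize}
Put $\rho=VV^\dagger/r$, and let $\sigma$ and $\rho_{AB}$ be given by Lemma~\ref{lem:embed}. Then
\begin{equation}\label{eq:dim}
d_Ad_B\le Cm^2re^{mh}.
\end{equation}
On chain block $j$, the eigenvalue of $\sigma$ is proportional to $e^{-jh}$ and is at least $(4\nu)^{-2}$. On expander block $a$ it is $\theta_a\nu^{-2}$, with $\theta_a\in16^{-a}[1/400,9/400]$. These five intervals are disjoint. In particular, $\sigma\ge c\nu^{-2}\id$.

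For a $k$-instrument with loss $\delta$ on this pair, put
\[
\tau_x=V^\dagger K_x^\dagger K_xV/r,\qquad\text{so that}\quad\sum_x\Tr\tau_x=1.
\]
We first show that a small loss makes these operators nearly scalar.

\begin{lemma}\label{lem:lock}
We have $\sum_x\|\tau_x-(\Tr\tau_x)\id/r\|_1\le C\delta^{1/4}$.
\end{lemma}

\begin{proof}
Let $W_s=V^\dagger s^2(\sigma+s)^{-2}V$, so that $Y_s^\dagger Y_sV=VW_s$. Suppressing indices in Lemma~\ref{lem:id}, direct expansion gives
\[
(KYV)^\dagger(KYV)-r\tau W=(KV)^\dagger E^\dagger YV-F^\dagger KYV .
\]
The first term on the left is Hermitian, and $\|YV\|_\infty\le1$. Taking anti-Hermitian parts yields
\[
r\|[\tau,W]\|_1\le2\|KV\|\,\|E\|+2\|F\|\,\|KYV\| .
\]
Let $s=u\nu^{-2}$ with $u\in[1,2]$. Then $\|E\|^2\le Cs^{-1}\|\sigma^{1/2}E\|^2$. Also, $\sum_x\|K_xV\|^2=r$ and $\sum_x\|K_xY_sV\|^2\le r$. Cauchy--Schwarz, first in $x$ and then in $u$, gives
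\begin{equation}\label{eq:comm}
\int_1^2\sum_x\|[\tau_x,W_{u\nu^{-2}}]\|_1\,du\le C\sqrt\delta .
\end{equation}

Up to a multiple of $\id$, we have $W_{u\nu^{-2}}=\sum_af_a(u)N_a$ with $f_a(u)=u^2/(u+\theta_a)^2$. The $f_a$ have distinct poles, so they are linearly independent on $[1,2]$. Since the $\theta_a$ range over disjoint compact intervals, the inverse of their Gram matrix is uniformly bounded. They therefore have uniformly bounded dual functions. Integrating against these in Eq.~\eqref{eq:comm} gives $\sum_x\|[\tau_x,N_a]\|_1\le C\sqrt\delta$. The same bound follows with $U_1$ or $U_2$ in place of $N_a$.

The Powers--St{\o}rmer inequality~\cite{PS} states that $\|\alpha^{1/2}-\beta^{1/2}\|^2\le\|\alpha-\beta\|_1$. Apply it to $\tau_x$ and $U_i\tau_xU_i^\dagger$, and use Eq.~\eqref{eq:exp}. With $b_x=\Tr\tau_x^{1/2}/r$, we obtain
\[
\sum_x\|\tau_x^{1/2}-b_x\id\|^2\le C\sqrt\delta .
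\]
Since $\|\tau_x-b_x^2\id\|_1\le2\sqrt{\Tr\tau_x}\,\|\tau_x^{1/2}-b_x\id\|$, Cauchy--Schwarz gives $\sum_x\|\tau_x-b_x^2\id\|_1\le C\delta^{1/4}$. Replacing $b_x^2$ by $\Tr\tau_x/r$ at most doubles this sum.
\end{proof}

Next we count the dimensions required by the chain. The underlying matrix is a rescaled L\"owner matrix of the logarithm. The exponential decay of singular values for such matrices is well known~\cite{BT}; here we need a bound from below.

\begin{lemma}\label{lem:width}
The loss of every $k$-instrument on the hard pair satisfies
\[
\delta\ge\frac{\pi^2}{4h}\,e^{-2\pi^2/h}\Big(1-\frac k{mr}-C\delta^{1/4}\Big).
\]
\end{lemma}

\begin{proof}
For $X\ge0$, let $\tail_k(X)$ be the sum of all but its $k$ largest eigenvalues. This quantity is monotone in $X$, does not increase under compression to a subspace, and is $1$-Lipschitz in the trace norm.

Let $Q_x$ project onto the range of $\sigma^{1/2}K_x^\dagger$, so that its rank is at most $k$. Multiplying $\sigma^{1/2}E_{x,s}$ on the left by $\id-Q_x$ removes the term containing $y_{x,s}$. Lemma~\ref{lem:id} thus gives
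\[
\delta\ge\sum_x\Tr(\id-Q_x)\Gamma_x\ge\sum_x\tail_k(\Gamma_x),\qquad
\Gamma_x=\int_0^\infty\frac{\sigma^{1/2}}{\sigma+s}\,V\tau_xV^\dagger\,\frac{\sigma^{1/2}}{\sigma+s}\,ds .
\]
The compression of $\Gamma_x$ to the chain is $\Gamma\otimes\tau_x$, where
\[
\Gamma_{jl}=\sqrt{p_jp_l}\,\kappa((j-l)h),\qquad\kappa(u)=\frac u{2\sinh(u/2)} .
\]
The Fourier transform of $\kappa$ is $\pi^2/\cosh^2\pi\omega$. For $|\vartheta|\le\pi$, Poisson summation gives
\[
\sum_{j\in\mathbb Z}\kappa(jh)e^{-ij\vartheta}=\frac1h\sum_{l\in\mathbb Z}\frac{\pi^2}{\cosh^2(\pi(\vartheta+2\pi l)/h)}\ge\lambda:=\frac{\pi^2}h\,e^{-2\pi^2/h}.
\]
A Toeplitz matrix is bounded below by the minimum of its symbol, so $\Gamma\ge\lambda\id/(4m)$. Consequently $\delta\ge\frac\lambda4\sum_x\tail_k\big(\frac{\id_m}m\otimes\tau_x\big)$. By Lemma~\ref{lem:lock}, this sum is at least $1-k/(mr)-C\delta^{1/4}$.
\end{proof}

\begin{theorem}[Optimal Rank]\label{thm:rank}
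Let $1\le r\le d/3$ and $0<\eps\le\eps_0$. There is a state $\rho_{AB}$ of rank at most $r$, with $d_Ad_B\le d$, for which $\delta_k(\rho_{AB})\le\eps$ implies
\begin{equation}\label{eq:lower}
k\ge\frac r{2\pi^2}(\ell-C)\big(\Lambda-2\log(\Lambda\ell)-C\big).
\end{equation}
Hence, if $\eps\to0$ and $\ell=o(\Lambda)$, the least critic rank and the least instrument dimension that achieve accuracy $\eps$ on all such states both equal $(1+o(1))\,r\Lambda\ell/(2\pi^2)$.
\end{theorem}

\begin{proof}
Take $h=2\pi^2/\ell$ and $m=\lfloor(\Lambda-2\log(\Lambda\ell)-C_0)/h\rfloor$. If $m<1$, then Eq.~\eqref{eq:lower} is vacuous. Otherwise $m\le\Lambda\ell$, and Eq.~\eqref{eq:dim} gives $d_Ad_B\le d$ for a suitable absolute $C_0$.

Suppose that $\delta_k(\rho_{AB})\le\eps$. Lemmas~\ref{lem:embed} and~\ref{lem:width} give
\[
1-\frac k{mr}\le\frac8\ell+C\eps^{1/4}\le\frac C\ell ,
\]
which implies Eq.~\eqref{eq:lower}. The last assertion follows from Proposition~\ref{prop:up}, because a critic of rank at most $k$ has error at least $\delta_k$.
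\end{proof}

\section{Bias Below the Optimal Rank}\label{sec:bias}

We turn to networks whose quantum output is much smaller than Eq.~\eqref{eq:main}. Define
\[
\Delta(L,r,k)=\sup\{\delta_k(\rho_{AB}):\ \operatorname{rank}\rho_{AB}\le r,\ I(A:B)\le L\},
\]
where the local dimensions are unrestricted.

\begin{theorem}[Worst-Case Bias]\label{thm:bias}
Let $r\ge L\ge1$ and $k\ge1$. Put $w=L\min\{1,r/k\}$ and $q=\log(100+\min\{k,w\})$. Then
\[
-2\log\log q-C\ \le\ \Delta(L,r,k)-\log\frac{1+w}q\ \le\ \log\log q+C .
\]
The lower bound holds already for states on $O(L+\log r)$ qubits.
\end{theorem}

\begin{proof}
The upper bound is proved in Appendix~\ref{app:up}, and the lower bound in Appendix~\ref{app:low}.
\end{proof}

The case $k=1$ concerns the measured relative entropy. Its upper bound is a short pinching argument, and we claim no novelty for that case. The content of the theorem is the dependence on $k$ and $r$. Up to the stated error, there are three regimes.
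\begin{itemize}
\item For $k=2^j\le L$, keeping $j$ qubits unmeasured lowers the bias from $\log L$ by only $\log(1+j)$.
\item For $L\le k\le r$, the bias stays at $\log L-\log\log(100+L)$.
\item For $k\ge r$, the bias is governed by $w=rL/k$. As $L\to\infty$, it stays bounded exactly when $k=\Omega(rL)$.
\end{itemize}
In particular, when $r\ge L$, a critic of rank $r$ can miss the mutual information by $(1-o(1))\log L$, although rank $r$ suffices for the entropy.

\section{Conclusions}\label{sec:con}

The rank reduction behind QDVR extends to the mutual information, with no dependence on the ranks of the marginals. In the regime of Theorem~\ref{thm:rank}, its cost is a factor asymptotic to $\log(d/r)\log(1/\eps)/(2\pi^2)$, and classical side output does not reduce this cost.

These results describe what a critic can express. They do not bound the number of copies or training steps, and the observable $G$ in Proposition~\ref{prop:up} may have exponentially large norm. The lower bounds apply to single-copy critics that are valid for every pair of states, as the classical Donsker--Varadhan bound is. They do not apply to tomography or to differences of entropy estimates.

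It remains open to close the gap of $3\log\log q+O(1)$ in Theorem~\ref{thm:bias}, and to treat ranks $r<L$ there.

\section{Appendix}

\subsection{A Pinching Lemma}

For a projective measurement $\{\Theta_z\}$, define the coherence
\[
\coh(\rho)=S\Big(\sum_z\Theta_z\rho\Theta_z\Big)-S(\rho).
\]
If $\rho=VV^\dagger$, $\tau_z=V^\dagger\Theta_zV$ and $\tau=\sum_z\tau_z$, then $\coh(\rho)=\sum_zS(\tau_z)-S(\tau)$. Both halves of Theorem~\ref{thm:bias} use the following refinement of the pinching method~\cite{HP}.

\begin{lemma}\label{lem:pinch}
Let $\rho,\sigma\ge0$ with $\supp\rho\subseteq\supp\sigma$. There are an operator $\tilde\sigma$ with $\sigma\le\tilde\sigma\le4\sigma$ and a projective measurement $\{\Theta_z\}_{z\ge0}$ commuting with $\tilde\sigma$ such that, with $p_z=\Tr\Theta_z\rho$,
\[
\Tr\Theta_z\tilde\sigma\le4^{-z}p_z\quad(z\ge1),\qquad
D(\rho\|\sigma)\le\log4\sum_zzp_z+\coh(\rho)+(\log48)\Tr\rho .
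\]
\end{lemma}

\begin{proof}
Round the nonzero eigenvalues of $\sigma$ up to integer powers of $4$ to obtain $\tilde\sigma$. Let $\bar\rho$ be the pinching of $\rho$ by its eigenspaces. For $z\ge1$, let $\Theta_z$ be the spectral projector of $\bar\rho\tilde\sigma^{-1}$ on $[4^z,4^{z+1})$, and let $\Theta_0$ be the remainder. The first inequality is immediate.

Fix $z$, and put $\alpha=\Theta_z\rho\Theta_z$ and $\beta=4^{z+1}\Theta_z\tilde\sigma$. Split $\alpha$ into blocks $\alpha_{jl}$ according to the distinct positive eigenvalues $\beta_j$ of $\beta$. Since $\alpha\ge0$ and $\alpha_{jj}\le\beta_j\id$, we have $\|\alpha_{jl}\|^2\le\beta_j\Tr\alpha_{ll}$. Use this with $\beta_j$ the smaller of the two eigenvalues:
\[
\sum_{j,l}\frac{\|\alpha_{jl}\|^2}{\sqrt{\beta_j\beta_l}}\le\Big(1+2\sum_{n\ge1}2^{-n}\Big)\Tr\alpha=3p_z .
\]
Equation~\eqref{eq:renyi} now gives $D(\alpha\|\beta)\le p_z\log3$, that is, $D(\alpha\|\Theta_z\tilde\sigma)\le p_z(z\log4+\log12)$. Summing over $z$ and adding $\coh(\rho)$ bounds $D(\rho\|\tilde\sigma)$. Finally, $D(\rho\|\sigma)\le D(\rho\|\tilde\sigma)+(\log4)\Tr\rho$.
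\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:bias}}\label{app:up}

Apply Lemma~\ref{lem:pinch} to $\rho=\rho_{AB}$ and $\sigma=\rho_A\otimes\rho_B$. Call a channel \emph{label-preserving} if its Kraus operators satisfy $\Theta'_zK=K\Theta_z$ for a projective measurement $\{\Theta_z'\}$ on the output. Denote outputs by primes. Then $\tilde\sigma'$ commutes with each $\Theta'_z$, and
\[
D(\rho'\|\sigma')\ge D(\rho'\|\tilde\sigma')\ge\coh(\rho')+\sum_zp_z\log\frac{p_z}{\Tr\Theta_z\tilde\sigma}\ge\coh(\rho')+\log4\sum_zzp_z-\log4 .
\]
The loss is therefore at most $C$ plus the drop $\coh(\rho)-\coh(\rho')$. The identity channel shows that $\sum_zzp_z\le L+1$. For a pinching by projectors that commute with the $\Theta_z$, the drop is at most $S(\rho')-S(\rho)$, and hence at most the entropy of the outcome.

Let $m=\min\{k,\lfloor L\rfloor\}$ and measure $\lfloor z/m\rfloor$. A nonnegative integer variable of mean $\mu$ has entropy at most $1+\log(1+\mu)$, so this drop is at most $\log(L/m)+C$.

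Condition on the outcome. The resulting state, again written $\rho=VV^\dagger$ with $V$ defined on $\CC^r$, has at most $m$ labels. By polar decomposition in each label, we may take $V=\sum_z|z\rangle\otimes\tau_z^{1/2}$, with values in $\CC^m\otimes\CC^r$. The unused part of the space is covered by rank-one label-preserving Kraus operators that annihilate $\rho$.

\emph{Case $k\le r$.} Trace out $\CC^r$. The output is the $m\times m$ matrix $\rho'_{zz'}=\Tr\tau_z^{1/2}\tau_{z'}^{1/2}$. Put
\[
a=\log m-\coh(\rho)=D\Big(\bigoplus_z\tau_z\,\Big\|\,\bigoplus_z\tau/m\Big)\ge0 .
\]
For the uniform superposition $|+\rangle$, Cauchy--Schwarz and Eq.~\eqref{eq:renyi} give
\[
\langle+|\rho'|+\rangle=\frac1m\Big\|\sum_z\tau_z^{1/2}\Big\|^2\ge\frac1m\Big(\sum_z\Tr\tau_z^{1/2}\tau^{1/2}\Big)^2\ge e^{-a}.
\]
The diagonal part of $\rho'$ passes this test with probability $1/m$. By Eq.~\eqref{eq:test}, $\coh(\rho')\ge e^{-a}\log m-\log2$. Since $a+e^{-a}\log m\ge\log(1+\log m)$, the total loss is at most $\log L-\log(1+\log m)+C$. This suffices, because $w=L$ and $1+\log m\ge cq$.

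\emph{Case $k>r$.} Here $m=\lfloor L\rfloor$, so the first drop is bounded. Put $s=\lfloor k/m\rfloor\ge1$ and $v=\lceil r/s\rceil$. Then $w/2\le v\le2w+1$ and $w<k$. Let $\mu_i$ be the $mr$ eigenvalues of $\bigoplus_z\tau_z$, and let $f=(\sum_i\sqrt{\mu_i})^2/(mr)$. We compare two measurements, each with blocks of dimension at most $ms\le k$.

First, measure $\CC^r$ with $v$ projectors $Q_y$ of rank at most $s$. With $\omega_y=\sum_z\tau_z^{1/2}Q_y\tau_z^{1/2}$, the drop is at most $\log v-D(\bigoplus_y\omega_y\|\bigoplus_y\tau/v)$. The test $\bigoplus_yQ_y$ accepts the second state with probability $1/v$. It accepts the first with probability $\sum_{y,z}\|Q_y\tau_z^{1/2}Q_y\|^2\ge f$. The drop is thus at most $(1-f)\log v+\log2$.

Second, choose an eigenbasis of $\bigoplus_z\tau_z$ that respects the labels. Sort it by decreasing eigenvalue and measure consecutive groups of size $ms$. The square root of the mass of each group after the first is at most $(ms)^{-1/2}$ times the sum of $\sqrt{\mu_i}$ over the preceding group. The square roots of the masses therefore sum to at most $1+\sqrt{vf}$. The Shannon entropy is at most the R\'enyi entropy of order $1/2$, so the drop is at most $2\log(1+\sqrt{vf})$.

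For $v<16$ the drop is bounded. Otherwise, use the first measurement if $f\ge\log\log v/\log v$ and the second if not. The drop is at most $\log v-\log\log v+\log\log\log v+C$, as required. \qed

\subsection{Random Blocks}

The lower bound uses many subspaces that are nearly orthogonal, in a sense that holds uniformly over all low-rank selections from them.

\begin{lemma}\label{lem:rand}
Let $M$ exceed a sufficiently large absolute constant, let $m\ge3$, and suppose that $b=\lfloor r/M\rfloor\ge\log m$. There are $b\times r$ matrices $B_1,\dots,B_m$ with $B_jB_j^\dagger=\id$ and the following property.

For an integer $z$, let $P_{z,n}$ project onto the sum of the ranges of $B_j^\dagger$ with $|j-z|\le n$. Let $1\le n\le cM$ and $k\ge1$, and let $C_z=C_zP_{z,n}$ be contractions whose ranks sum to at most $k$. Then every projector $U$ on $\CC^r$ satisfies
\begin{equation}\label{eq:window}
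\sum_z\|C_zU\|^2\le C\Big(\frac nM\sum_z\|C_z\|^2+n^2g\Tr U\Big),\qquad g=\max\{1,k/r\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be an $mb\times r$ matrix of independent complex Gaussians of variance $1/r$, with row blocks $X_j$. We use two standard estimates~\cite{Ver}.
\begin{itemize}
\item The singular values of an $N\times r$ matrix of this kind lie within $C(\sqrt N+t)/\sqrt r$ of $1$, except with probability $2e^{-t^2}$.
\item A function of $X$ that is $1$-Lipschitz in Hilbert--Schmidt norm exceeds its mean by $t/\sqrt r$ with probability at most $e^{-ct^2}$.
\end{itemize}
Since $r\ge M\log m$, the first estimate and a union bound show the following. With probability at least $3/4$, every stack of at most $3cM$ consecutive blocks has all its singular values in $[1/2,3/2]$.

Next fix integers $0\le N_j\le b$ with sum $N\ge1$, and an integer $u\le N$. Consider block-diagonal contractions $O=\bigoplus_jO_j$, where $O_j$ is $N_j\times b$. Let $\Phi_u(O)$ be the Euclidean norm of the $u$ largest singular values of $OX$. For fixed $O$, it is $1$-Lipschitz in $X$ and has mean at most $C\sqrt{u(1+N/r)}$. It is a seminorm in $O$, so its supremum is at most twice its maximum on a $1/2$-net, which can be chosen of size $5^{2Nb}$. There are at most $m^N\le e^{Nb}$ choices of $(N_j)$.

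Take $t=C\sqrt{Nb}$ and apply a union bound over all these choices. With probability at least $3/4$,
\begin{equation}\label{eq:rip}
\sum_j\|Q_jX_jU\|^2\le C\big(N/M+(1+N/r)\Tr U\big)
\end{equation}
for all $N$, all projectors $Q_j$ of total rank $N$, and all projectors $U$. The case $\Tr U>N$ follows from $u=N$.

Fix an $X$ with both properties and put $B_j=(X_jX_j^\dagger)^{-1/2}X_j$. The normalizing factors have norm at most $2$, so Eq.~\eqref{eq:rip} also holds for the $B_j$, with a larger constant. The stacks of the $B_j$ have singular values at least $1/3$. Their pseudoinverses give
\[
P_{z,n}=\sum_{|i|\le n}D_{z,i}B_{z+i},\qquad\|D_{z,i}\|_\infty\le3,\qquad\sum_i\|C_zD_{z,i}\|^2\le9\|C_z\|^2 ,
\]
where indices $z+i$ outside $[1,m]$ are omitted. For fixed $i$, write $(C_zD_{z,i})^\dagger(C_zD_{z,i})$ as the integral of its spectral projectors above levels in $(0,9]$. Equation~\eqref{eq:rip} yields
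\[
\sum_z\|C_zD_{z,i}B_{z+i}U\|^2\le C\Big(\frac1M\sum_z\|C_zD_{z,i}\|^2+g\Tr U\Big).
\]
Cauchy--Schwarz over the $2n+1$ values of $i$ proves Eq.~\eqref{eq:window}.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:bias}}\label{app:low}

Put $m=\lfloor L/2\rfloor$ and $M=C_1q\log^2q$, where $C_1$ is a large absolute constant. Since $\Delta\ge0$, we may assume that $w$, and hence $L$, is large. Then $r\ge L$ ensures that $b=\lfloor r/M\rfloor\ge\log m$.

\emph{The state.} Let $V$ be the stack of the matrices $B_j/\sqrt{mb}$ from Lemma~\ref{lem:rand}, and put $\rho=VV^\dagger$. Its rank is at most $r$, and $\Pi_j\rho\Pi_j=\Pi_j/(mb)$. Apply Lemma~\ref{lem:embed} with $d_j=2^j\lceil\sqrt b\rceil$. This uses $O(L+\log r)$ qubits. Since $V^\dagger V\le\id/b$, we have $S(\rho)\ge\log b$, and
\[
I(A:B)\le2\log m+(m+3)\log2\le L .
\]
After rescaling we may take $\sigma=\sum_j4^{-j}\Pi_j/(mb)$. Since $S(\rho)\le\log r$,
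\begin{equation}\label{eq:input}
D(\rho\|\sigma)\ge\log\frac{mb}r+\frac{m+1}2\log4 .
\end{equation}
Fix a $k$-instrument. Apply Lemma~\ref{lem:pinch} to each pair $(\rho_x,\sigma_x)$, obtaining projectors $\Theta_{xz}$ and weights $p_{xz}$. Write $\coh'=\sum_x\coh(\rho_x)$.

\emph{Step 1: output labels track input blocks.} For fixed $(x,z)$, put $S_t=\Theta_{xz}K_x\sum_{j\ge t}\Pi_jV$. Then $\|S_1\|^2=p_{xz}$, $S_t=S_1$ for $t\le1$, and $S_t=0$ for $t>m$. For $z\ge1$,
\[
\sum_j4^{-j}\|S_j-S_{j+1}\|^2=\Tr\Theta_{xz}\sigma_x\le4^{-z}p_{xz}.
\]
Summing increments gives
\begin{equation}\label{eq:incr}
\|S_1-S_t\|\le2^{t-z}\sqrt{p_{xz}} .
\end{equation}
It follows that $p_{xz}=0$ for $z>m+1$, and that $\sum_{t=1}^z\|S_t\|^2\ge(z-4)p_{xz}$.

Define the excess $\ex=\sum_{x,z}\sum_{t>z}\|S_t\|^2$. Completeness of the instrument gives $\sum_{x,z}\sum_{t\ge1}\|S_t\|^2=(m+1)/2$. Hence $\sum_{x,z}zp_{xz}+\ex\le(m+1)/2+4$. Together with Lemma~\ref{lem:pinch} and Eq.~\eqref{eq:input}, this yields
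\begin{equation}\label{eq:step1}
\delta\ge\log\frac{mb}r+\ex\log4-\coh'-C .
\end{equation}

Put $\tau_{xz}=S_1^\dagger S_1$ and $\tau_x=\sum_z\tau_{xz}$. For $z<t\le z+n$ we have $(S_{z-n}-S_t)(\id-P_{z,n})=0$. By Eq.~\eqref{eq:incr}, or because $S_{z-n}=S_1$ when $z=0$,
\[
\|S_1(\id-P_{z,n})\|^2\le2\cdot4^{-n}p_{xz}+2\|S_t\|^2 .
\]
Average over these $t$ and sum over $(x,z)$ to obtain
\begin{equation}\label{eq:leak}
\sum_{x,z}\Tr\tau_{xz}(\id-P_{z,n})\le2(1+\ex)/n .
\end{equation}

\emph{Step 2: little coherence survives.} We have $\coh'=\sum_{x,z}\Tr\tau_{xz}(\log\tau_x-\log\tau_{xz})$. We use the distribution of Nussbaum and Szko{\l}a~\cite{NS}. Give weight $a_i|\langle a_i|a'_j\rangle|^2$ to an eigenvalue $a_i$ of $\tau_{xz}$ paired with an eigenvalue $a'_j$ of $\tau_x$. The weights sum to one, and $\coh'$ is the mean of $\log(a'_j/a_i)$. The probability that $a'_j>\gamma a_i$ is at most
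\[
J(\gamma)=\sum_{x,z,i,j}\min\{a_i,a'_j/\gamma\}|\langle a_i|a'_j\rangle|^2=\sum_{x,z}\int_0^\infty\big\|\{\tau_{xz}>s\}\{\tau_x>\gamma s\}\big\|^2ds .
\]
Thus $\coh'\le\int_1^\infty\min\{1,J(\gamma)\}\,d\gamma/\gamma$. Each outcome $x$ has at most $\min\{k,m+2\}\le ge^q$ nonzero labels, so
\begin{equation}\label{eq:J1}
J(\gamma)\le ge^q/\gamma .
\end{equation}

For a second estimate, fix $x$ and $s$, and put $T_z=\{\tau_{xz}>s\}$ and $U=\{\tau_x>\gamma s\}$. The ranks of the $T_z$ sum to at most $k$. For an integer $N\ge0$ with $2^N\le cM$, decompose
\[
T_z=T_zP_{z,1}+\sum_{a=1}^NT_z(P_{z,2^a}-P_{z,2^{a-1}})+T_z(\id-P_{z,2^N}).
\]
Separate the last term at the cost of a factor $2$ in the squared norm. Apply Cauchy--Schwarz to the other $N+1$ terms, and then Eq.~\eqref{eq:window} to the term at scale $2^a$, for $a=0,\dots,N$.

Now integrate in $s$ and sum over $x$. By Eq.~\eqref{eq:leak}, the squared norms at scale $2^a$ total at most $4(1+\ex)2^{-a}$. The traces of $U$ total $1/\gamma$. Therefore
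\[
J(\gamma)\le C\Big(\frac{(N+1)^2(1+\ex)}M+(N+1)4^N\frac g\gamma+(1+\ex)2^{-N}\Big).
\]
For $\gamma\ge g$, choose the largest $N$ with $2^N\le\min\{cM,(\gamma/g)^{1/4}\}$. This gives
\begin{equation}\label{eq:J2}
J(\gamma)\le C(1+\ex)\Big(\frac{\log^2M}M+\Big(\frac g\gamma\Big)^{1/4}\Big).
\end{equation}
Use the bound $1$ on $[1,g]$, Eq.~\eqref{eq:J2} on $[g,ge^q]$, and Eq.~\eqref{eq:J1} beyond. We find
\[
\coh'\le\log g+C(1+\ex)\frac{q\log^2M}M+4\log(1+\ex)+C .
\]

\emph{Conclusion.} For large $C_1$, the second term is at most $(1+\ex)/2$. The function $(\log4-\frac12)\ex-4\log(1+\ex)$ is bounded below on $\ex\ge0$. Equation~\eqref{eq:step1} therefore gives
\[
\delta\ge\log\frac{mb}{rg}-C\ge\log\frac wM-C\ge\log\frac{1+w}q-2\log\log q-C .
\]
Lemma~\ref{lem:embed} transfers this bound to $\rho_{AB}$. \qed

\end{document}
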